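# Decentralized Nonconvex Optimization under Privacy Noise: A Necessary and Sufficient Condition for Avoiding Local Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The persistent noise used for differential privacy is commonly expected to keep gradient methods away from local maxima. We determine exactly when it does. For objectives with Lipschitz gradient and Hessian, and stepsizes proportional to $k^{-\gamma}$ with $1/2<\gamma\le1$, noisy decentralized gradient descent avoids every local maximum of every problem if and only if the covariance of the network-averaged noise is a multiple of the identity or $\gamma\ge3/4$. In all other cases there is an objective with an isolated strict local maximum to which all agents converge with positive probability, from every initial state. This happens even with one agent, nondegenerate additive Gaussian noise and arbitrarily small anisotropy. In particular, sampling the data can destroy a guarantee that holds for full gradients. The isotropic case is settled by an entropy inequality that needs no nondegeneracy of the maximum. The counterexample is a ratchet that converts anisotropic noise into uphill motion.

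## 1 Introduction

In decentralized optimization, $m$ agents exchange messages with their neighbors in order to solve
$$\min_{\theta\in\mathbb R^d}F(\theta)=\frac1m\sum_{i=1}^m f_i(\theta),\tag{1}$$
where only agent $i$ knows $f_i$. Noise is often added to the messages to protect the agents' data. Wang and Başar [21] proposed that, in nonconvex problems, this noise can also secure accuracy by steering the agents away from undesirable stationary points. Local maxima are the most basic test of this idea. An isolated maximum repels every nearby trajectory of the gradient flow, so one expects any noise that excites all directions to avoid it.

This expectation has been proved when the Hessian has a negative eigenvalue, for stochastic approximation [2], [14], [15] and, at nondegenerate points, for networks [19]. Those results need sufficient excitation, but no particular shape of covariance. Much less is known at degenerate points. There are stepsize thresholds in dimension one [7], and results for deterministic gradient flow at certain non-strict saddles [1]. Convergence to a maximum has been exhibited with constant stepsizes and multiplicative noise that vanishes at the maximum [23]. Attraction to non-minimizing points has also been shown for nonsmooth objectives with bounded noise [9], [10]. None of these examples combines a smooth maximum with nondegenerate additive noise.

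Theorem 2 of [21] asserts that isotropic Gaussian noise avoids local maxima without any nondegeneracy hypothesis. It is deduced from a lemma attributed to [13]. The proofs of such lemmas known to us, including the distributed version in [20], require a matrix $P\succ0$ with
$$(\theta-\theta^*)^TP\,\nabla F(\theta)\le0\quad\text{near }\theta^*.\tag{2}$$
Even a polynomial maximum can violate (2), as Remark 1 shows. This leaves two questions: whether the assertion holds without (2), and whether isotropy matters.

This paper answers both. Its contributions are the following. 1) We prove that isotropic noise avoids every set of local maxima of Lebesgue measure zero, however degenerate. This supplies a proof for the Gaussian setting of [21] and also covers Laplace noise. 2) We prove that every anisotropic covariance admits a problem on which the agents climb to an isolated strict local maximum, whenever the stepsize exponent is below $3/4$. To our knowledge, this is the first example in which a Robbins–Monro gradient method with nondegenerate additive Gaussian noise converges to a repelling equilibrium. 3) We prove that $3/4$ is the exact threshold, including the endpoint. With one more derivative the exact threshold is $2/3$, and no finite number of derivatives removes the phenomenon.

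Sec. 2 formulates the problem and Sec. 3 recalls the algorithm. Sec. 4 proves the three results and combines them in Theorem 4. Sec. 5 gives consequences for private algorithms, and Sec. 6 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, $\mathbf 1$ is the all-ones vector, and $\mathbf e_1$ is the first coordinate vector. $\mathrm{KL}$ denotes relative entropy. The positive constants $c,C$ may change from line to line and never depend on the iteration index. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2 Problem Formulation

### 2.1 Objective functions

We use the smoothness and growth conditions of [21].

**Assumption 1.** Each $f_i$ is coercive, satisfies $\|\nabla f_i\|\le G$, and has a $\nu$-Lipschitz gradient and a $\rho$-Lipschitz Hessian.

For an integer $q\ge3$, call $F$ *$q$-smooth* if its derivatives of order $q-1$ are Lipschitz, and put
$$\gamma_q=\frac{q}{2q-2}.$$
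Assumption 1 corresponds to $q=3$ and $\gamma_3=3/4$.

A point $\theta^*$ is a *local maximum* if $F\le F(\theta^*)$ near it. It is *strict* if the inequality is strict at all other nearby points, and *isolated* if no other nearby point is stationary.

**Remark 1.** Let $v=\theta_2-\theta_1^2-\theta_1^3$, and let $F=-v^2-\theta_1^8$ near the origin. On the curves $v=\pm\theta_1^4$,
$$\theta^TP\nabla v=P_{12}\theta_1+(P_{22}-2P_{11})\theta_1^2+(P_{22}-3P_{11}-2P_{12})\theta_1^3+O(\theta_1^4).$$
The three coefficients cannot all vanish if $P\succ0$. Hence $\theta^TP\nabla F=-2v\,\theta^TP\nabla v+O(\theta_1^8)$ is positive at points arbitrarily close to the origin. This strict maximum violates (2) for every $P$.

### 2.2 Interaction topology

**Assumption 2.** The weight matrix $W=\{w_{ij}\}$ is symmetric, $W\mathbf 1=\mathbf 1$, and $\eta=\|W-\mathbf 1\mathbf 1^T/m\|<1$.

The centralized case $m=1$ is included.

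### 2.3 Privacy noise

Agent $i$ adds a vector $n_i^k$ to its gradient at iteration $k$.

**Assumption 3.** The vectors $n_i^k$ are independent and centered. The law of $n_i^k$ does not depend on $k$, has support $\mathbb R^d$, and satisfies $\mathbb Ee^{c\|n_i^k\|}<\infty$ for some $c>0$.

This covers the Gaussian and Laplace mechanisms, with a different privacy level for each agent. Let $N^k$ stack the $n_i^k$, and put
$$\bar n^k=\frac1m\sum_in_i^k,\qquad\Sigma=\operatorname{Cov}(\bar n^k)\succ0.$$
The noise is *isotropic* if $\Sigma=\sigma^2I$ for some $\sigma>0$, and *anisotropic* otherwise.

## 3 The decentralized optimization algorithm

We study Algorithm 2 of [21]. From an arbitrary deterministic state $x^1$, agent $j$ sends $w_{ij}(x_j^k-\lambda_k(\nabla f_j(x_j^k)+n_j^k))$ to each neighbor $i$, and agent $i$ adds what it receives:
$$x_i^{k+1}=\sum_jw_{ij}\big(x_j^k-\lambda_k(\nabla f_j(x_j^k)+n_j^k)\big).\tag{3}$$
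Unless stated otherwise,
$$\lambda_k=\lambda_1k^{-\gamma},\qquad\lambda_1>0,\quad0<\gamma\le1.\tag{4}$$

Let $\bar x^k=\frac1m\sum_ix_i^k$ and $D_k=\|x^k-\mathbf 1\otimes\bar x^k\|$. Averaging (3) gives
$$\bar x^{k+1}=\bar x^k-\lambda_k\big(\nabla F(\bar x^k)+b^k+\bar n^k\big),\qquad\|b^k\|\le\nu D_k,\tag{5}$$
where $b^k=\frac1m\sum_i(\nabla f_i(x_i^k)-\nabla f_i(\bar x^k))$. Both $\bar x^k$ and $b^k$ are measurable with respect to $\mathcal F_k=\sigma(N^j:j<k)$.

**Definition 1.** Fix the network, the noise laws and the stepsizes. The algorithm *avoids local maxima* on a class of problems if $\mathbb P(x_i^k\to\theta^*)=0$ for every problem in the class, every initial state, every agent $i$ and every local maximum $\theta^*$ of $F$.

## 4 Convergence Analysis

Assumptions 1–3 are in force throughout this section.

### 4.1 Consensus of the agents

Let $\mathcal E_k=\{\|N^k\|\le\log^2k\}$ and write $\mathbb E_k[X]=\mathbb E[X1_{\mathcal E_k}\mid\mathcal F_k]$. The exponential moment in Assumption 3 gives
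$$\mathbb P(\mathcal E_k^c)=O(k^{-10}),\quad\mathbb E_k[\bar n^k]=O(k^{-10}),\quad\mathbb E_k[\bar n^k(\bar n^k)^T]=\Sigma+O(k^{-10}).\tag{6}$$

**Lemma 1.** (i) For any square summable stepsizes, $\sum_kD_k^2<\infty$ almost surely.

(ii) Under (4), for all sufficiently large $k$, the bound
$$D_k\le\lambda_k\log^3k\tag{7}$$
and the event $\mathcal E_k$ together imply (7) at time $k+1$. Almost surely, $\mathcal E_k$ and (7) hold for all large $k$.

*Proof:* Subtracting the average from (3) yields
$$D_{k+1}\le\eta D_k+\lambda_k(\sqrt mG+\|N^k\|).$$
In case (i) the last term is almost surely square summable, and Young's convolution inequality applies. In case (ii) the ratio $t_k=D_k/(\lambda_k\log^3k)$ satisfies $t_{k+1}\le\frac{1+\eta}2t_k+C/\log k$ on $\mathcal E_k$ for large $k$. Both claims follow from this inequality, (6) and the Borel–Cantelli lemma. ∎

Thus all agents have the same accumulation points as $\bar x^k$.

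### 4.2 Avoidance of local maxima under isotropic noise

The idea is to condition on convergence to a maximum. The conditional law of the iterate must then concentrate, and an entropy inequality shows that it can do so only by lowering the mean objective value.

Comparing forward and reversed transitions in this way is the standard derivation of the Clausius inequality in stochastic thermodynamics [18]. The use of the finite entropy cost of conditioning follows Föllmer [5].

**Lemma 2.** Let $\lambda_k>0$ be non-increasing and square summable, and let
$$y^{k+1}=y^k-\lambda_k(\nabla F(y^k)+b^k+\xi^k).$$
Suppose that $y^k$ and $b^k$ are adapted to a filtration $\mathcal G_k$ and that $\sum_k\|b^k\|^2<\infty$ almost surely. Suppose that $\xi^k\sim\mathcal N(0,\sigma^2I)$ is $\mathcal G_{k+1}$-measurable and independent of $\mathcal G_k$. Let $Z$ be a set of local maxima of $F$ with Lebesgue measure zero. Then the event that $\{y^k\}$ is bounded and has all its accumulation points in $Z$ is null.

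*Proof:* **Step 1: conditioning.** The increments of $y^k$ tend to zero almost surely. On the event in question, the accumulation values of $F(y^k)$ therefore form an interval. Each of them is the maximum of $F$ over some ball with rational center and radius, so there are only countably many. Hence $F(y^k)$ has a limit $F_\infty$.

Moreover, $F(y^k)\le F_\infty$ for all large $k$. Otherwise a subsequence with larger values would converge to a local maximum of value $F_\infty$.

Choose open sets $O_n\supset Z$ of volume at most $1/n$. If the lemma fails, there are $k_0$ and $R$ for which the following event $A$ has positive probability:

- $F(y^k)$ converges, and $\|y^k\|\le R$ and $F(y^k)\le F_\infty$ for all $k\ge k_0$;
- $\sum_{k\ge k_0}\|b^k\|^2\le1$;
- for every $n$, we have $y^k\in O_n$ for all large $k$.

Let $\mathbb Q=\mathbb P(\cdot\mid A)$. For $k>k_0$, the vectors $y^k$ and $(y^k,y^{k+1})$ have densities $p_k$ and $j_k$ under $\mathbb Q$. These densities are bounded and have bounded support. Define
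$$H_k=\int p_k\log p_k,\qquad V_k=\mathbb E_{\mathbb Q}[F(y^k)-F_\infty].$$
With $t=\mathbb Q(y^k\in O_n)$, Jensen's inequality on $O_n$ and on its complement gives $H_k\ge t\log n-C$. Since $t\to1$ for every fixed $n$,
$$H_k\to+\infty,\qquad V_k\le0,\qquad V_k\to0.\tag{8}$$

**Step 2: the cost of conditioning is summable.** Let $\kappa_k$ be the $\mathbb Q$-mean of the relative entropy of the $\mathbb Q$-conditional law of $\xi^k$ given $\mathcal G_k$, with respect to $\mathcal N(0,\sigma^2I)$. The chain rule and data processing give
$$\sum_k\kappa_k\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\log\frac1{\mathbb P(A)}.$$
A law with mean $\mu$ has relative entropy at least $\|\mu\|^2/(2\sigma^2)$ with respect to this Gaussian. Hence $\mu^k=\mathbb E_{\mathbb Q}[\xi^k\mid\mathcal G_k]$ satisfies $\mathbb E_{\mathbb Q}\|\mu^k\|^2\le2\sigma^2\kappa_k$.

Let $r_k(x,\cdot)$ be the density of $\mathcal N(x-\lambda_k\nabla F(x),\lambda_k^2\sigma^2I)$. The logarithm of the ratio of the $\mathbb P$-conditional density of $y^{k+1}$ to $r_k(y^k,\cdot)$, evaluated at $y^{k+1}$, is $(2(b^k)^T\xi^k+\|b^k\|^2)/(2\sigma^2)$. Conditioning on $y^k$ instead of $\mathcal G_k$ can only decrease the mean relative entropy. Therefore
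$$\int j_k(x,y)\log\frac{j_k(x,y)}{p_k(x)r_k(x,y)}\,dx\,dy\le\epsilon_k:=2\kappa_k+\frac{\mathbb E_{\mathbb Q}\|b^k\|^2}{\sigma^2},\tag{9}$$
and $\sum_{k>k_0}\epsilon_k<\infty$.

**Step 3: an entropy inequality.** The function $p_{k+1}(y)r_k(y,x)$ is a probability density, so the relative entropy of $j_k$ with respect to it is nonnegative. Subtracting this relative entropy from (9) gives
$$H_{k+1}-H_k\le\epsilon_k+\mathbb E_{\mathbb Q}\log\frac{r_k(y^k,y^{k+1})}{r_k(y^{k+1},y^k)}.$$
Put $T_k=\sigma^2\lambda_k/2$. Expanding the squares,
$$\log\frac{r_k(x,y)}{r_k(y,x)}=-\frac{(y-x)^T(\nabla F(x)+\nabla F(y))}{2T_k}+\frac{\|\nabla F(y)\|^2-\|\nabla F(x)\|^2}{2\sigma^2}.$$
By the trapezoidal rule, the first term differs from $-(F(y)-F(x))/T_k$ by at most $\rho\|y-x\|^3/(12T_k)$. This is where isotropy is used. The $\mathbb Q$-mean of the error is at most $C\lambda_k^2$, because $\mathbb E_{\mathbb Q}\|\xi^k\|^3\le C/\mathbb P(A)$. Consequently
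$$\tilde H_k=H_k-\frac{\mathbb E_{\mathbb Q}\|\nabla F(y^k)\|^2}{2\sigma^2}+\sum_{l\ge k}(\epsilon_l+C\lambda_l^2)$$
tends to $+\infty$ and satisfies
$$V_{k+1}-V_k\le-T_k(\tilde H_{k+1}-\tilde H_k).\tag{10}$$

**Step 4: contradiction.** Let $k_1$ minimize $\tilde H_k$ over $k>k_0$, and put $h_k=\tilde H_k-\tilde H_{k_1}\ge0$. Summing (10) by parts gives
$$V_n\le V_{k_1}-T_nh_n-\sum_{k=k_1}^{n-1}(T_k-T_{k+1})h_{k+1}.$$
All terms of the sum are nonnegative. Some are positive, because $T_k>0$ decreases to zero and $h_k\to\infty$. Since $V_{k_1}\le0$, we obtain $\limsup_nV_n<0$, contrary to (8). ∎

**Theorem 1.** Let the noise be isotropic, and suppose that either

(a) the noise is Gaussian and $\lambda_k$ is any positive, non-increasing, square summable sequence; or

(b) the stepsizes are (4) with $1/2<\gamma\le1$.

Then, for every set $Z$ of local maxima with Lebesgue measure zero, the event that $\{x_i^k\}$ is bounded and has all its accumulation points in $Z$ is null. In particular, the algorithm avoids local maxima.

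*Proof:* Case (a) follows from (5) and Lemmas 1 and 2. For (b), we construct a Gaussian recursion with the same accumulation points as $\bar x^k$.

Let $k_1=1$, and let $k_{n+1}$ be the first index with $\Lambda_n:=\sum_{k=k_n}^{k_{n+1}-1}\lambda_k\ge1$. Then $\Lambda_n\le1+\lambda_1$ and $k_{n+1}\le Ck_n$. Apply Lemma 5 of the Appendix independently on each block $[k_n,k_{n+1})$. On an enlarged probability space, this gives independent vectors $\xi^k\sim\mathcal N(0,\sigma^2I)$. By the Borel–Cantelli lemma, the partial sums of $\bar n^k-\xi^k$ within block $n$ are almost surely $O(\log k_n)$.

On block $n$, define
$$z^{k_n}=\bar x^{k_n},\qquad z^{k+1}=z^k-\lambda_k(\nabla F(z^k)+\xi^k).$$
Summation by parts, (7) and Gronwall's inequality give, almost surely,
$$\max_{k_n\le k\le k_{n+1}}\|z^k-\bar x^k\|=O(\lambda_{k_n}\log^3k_n).$$
Let $\delta_{n+1}$ be the value of $z^k-\bar x^k$ at the end $k=k_{n+1}$ of this block, and let $\delta_1=0$. For $k_n\le k\le k_{n+1}$ set
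$$y^k=z^k+\frac{\delta_n}{\Lambda_n}\sum_{l=k}^{k_{n+1}-1}\lambda_l.$$
The definitions agree at the ends of consecutive blocks, and $y^k-\bar x^k\to0$.

The sequence $y^k$ obeys the recursion of Lemma 2 with bias
$$\nabla F(z^k)-\nabla F(y^k)+\delta_n/\Lambda_n=O(\lambda_k\log^3k),$$
which is square summable. For $k_n\le k<k_{n+1}$, let $\mathcal G_k$ be generated by all variables of earlier blocks and by $\xi^{k_n},\dots,\xi^{k-1}$. Then $y^k$ and the bias are adapted, and $\xi^k$ is independent of $\mathcal G_k$. Lemma 2 applies. ∎

**Remark 2.** The measure-zero hypothesis cannot be dropped. If $m=1$ and $F$ is constant on a ball, then square summable stepsizes give convergence to a point of that ball with positive probability.

### 4.3 Avoidance of local maxima under rapidly decaying stepsizes

Near a maximum, smoothness limits the positive curvature of $F$, and hence the height that noise can gain. The next theorem shows that rapid decay makes this height too small, whatever the covariance.

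**Theorem 2.** Let $q\in\{3,4\}$, let $F$ be $q$-smooth, and let $\gamma_q\le\gamma\le1$. Then $\mathbb P(x_i^k\to\theta^*)=0$ for every local maximum $\theta^*$.

*Proof:* Take $\theta^*=0$, and put $g=F(0)-F$, $\alpha=1-2/q$ and $s_k=\sqrt k\lambda_k$. The condition $\gamma\ge\gamma_q$ gives
$$s_k^q\le C\lambda_k,\qquad\sum_{j\ge k}\lambda_j^2\le Cs_k^2\le C\lambda_k^{2/q}.\tag{11}$$
Since $g\ge0$ near the origin, on a small ball $\mathcal B$ we have
$$\|\nabla g\|^2\le2\nu g,\qquad\nabla^2g\succeq-Cg^\alpha I,\qquad x^T\nabla g(x)\ge-C\|x\|^q.\tag{12}$$
The first inequality follows from $g(x-\nabla g(x)/\nu)\ge0$. For the second, use
$$0\le g(x+h)+g(x-h)\le2g(x)+h^T\nabla^2g(x)h+C\|h\|^q$$
with $\|h\|=g(x)^{1/q}$, or with $h\to0$ if $g(x)=0$. The third follows from the Taylor identity
$$x^T\nabla g(x)=\tfrac38g(2x)+\tfrac14x^T\nabla^2g(0)x+O(\|x\|^q).$$

Suppose the theorem fails. Call $\bar x^j\in\mathcal B$ and (7) the *state conditions* at time $j$. By Lemma 1, for some large $k_0$ the following event $A$ has positive probability: $\bar x^j\to0$, and both $\mathcal E_j$ and the state conditions hold for all $j\ge k_0$.

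Let $\chi_j$ indicate that the state conditions hold at times $k_0,\dots,j$ and that $\mathcal E_{k_0},\dots,\mathcal E_{j-1}$ occur. Then $\chi_j$ is $\mathcal F_j$-measurable and $\chi_{j+1}\le\chi_j1_{\mathcal E_j}$. By Lévy's zero–one law, $\mathbb P(A\mid\mathcal F_k)\to1$ almost surely on $A$.

Write $g_j=g(\bar x^j)$, $\nabla g_j=\nabla g(\bar x^j)$ and $\delta_j=\bar x^{j+1}-\bar x^j$. When $\chi_j=1$, Taylor's formula, (5), (7) and (12) give
$$g_{j+1}\ge g_j+\Delta_j-R_j,\tag{13}$$
where
$$\Delta_j=\lambda_j\big(\tfrac12\|\nabla g_j\|^2-\nabla g_j^T\bar n^j\big),\qquad R_j=C\lambda_j^2(g_j^\alpha+\lambda_j^\alpha)(1+\|\bar n^j\|)^3.$$

**Step 1: $g_k=O(\lambda_k)$ on $A$.** Fix $k\ge k_0$ and put $a=M\lambda_k$, with $M\ge1$. For small vectors $t$ we have $\mathbb Ee^{t^T\bar n^j}\le e^{C\|t\|^2}$. Thus, if $M$ is large, $\mathbb E[e^{-2\Delta_j/a}\mid\mathcal F_j]\le1$ for all $j\ge k$.

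On $\mathcal E_j$ we have $R_j\le a$, so $e^{R_j/a}\le1+2R_j/a$. By (13) and the Cauchy–Schwarz inequality, when $\chi_j=1$,
$$\mathbb E_k'\!:=\mathbb E_j[e^{-g_{j+1}/a}]\le e^{-g_j/a}\Big(1+\frac{C\lambda_j^2(g_j^\alpha+\lambda_j^\alpha)}a\Big)\le e^{-g_j/a}+C\lambda_j^2a^{-2/q},$$
with $C$ independent of $M$. On $A$ we have $\chi_je^{-g_j/a}\to1$. Summing over $j\ge k$ and using (11) and Fatou's lemma,
$$\mathbb P(A\mid\mathcal F_k)\le e^{-g_k/(M\lambda_k)}+CM^{-2/q}.$$
Fix $M$ with $CM^{-2/q}\le1/2$. Then, almost surely on $A$, we have $g_k\le M\lambda_k$ for all large $k$. Add this bound to the state conditions, increasing $k_0$ so that $A$ still has positive probability.

**Step 2: $\|\bar x^k\|=O(s_k)$ on $A$.** When $\chi_j=1$, (12) gives $g_{j+1}\le2g_j+\nu\|\delta_j\|^2$. For $n\ge k\ge k_0$, telescoping therefore gives
$$\sum_{j=n}^{2n-1}\chi_j(g_{j+1}-g_j)\le2M\lambda_n+\nu\max_{n\le j<2n}\chi_j\|\delta_j\|^2.$$
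Given $\mathcal F_k$, the maximum has mean $O(\lambda_n^2\log^2n)$. The sum of $\chi_jR_j$ over the same range has mean $O(s_n^2\lambda_n^\alpha)=O(\lambda_n)$. Hence (13) yields
$$\mathbb E\Big[\sum_{j=n}^{2n-1}\chi_j\lambda_j\|\nabla g_j\|^2\,\Big|\,\mathcal F_k\Big]\le C\lambda_n.$$
Apply the Cauchy–Schwarz inequality and sum over $n=k,2k,4k,\dots$ to obtain
$$\mathbb E\Big[\sum_{j\ge k}\chi_j\lambda_j\|\nabla g_j\|\,\Big|\,\mathcal F_k\Big]\le Cs_k.$$
The same bound holds for the conditional means of $\|\sum_{j\ge k}\lambda_j\bar n^j\|$ and $\sum_{j\ge k}\chi_j\lambda_j\|b^j\|$.

On $A$ we have $\bar x^k=-\sum_{j\ge k}\delta_j$, so $\|\bar x^k\|\,\mathbb P(A\mid\mathcal F_k)\le Cs_k$. As in Step 1, we may add $\|\bar x^k\|\le M's_k$ to the state conditions, for a deterministic constant $M'$.

**Step 3: the rescaled iterate cannot stay bounded.** Put $y^k=\bar x^k/s_k$ and $U_k=\|y^k\|^2$. When $\chi_k=1$, (11) and (12) give $(y^k)^T\nabla g_k\ge-Ck^{-1/2}U_k$. In addition, $\nabla g_k$ and $\sqrt k\,b^k$ tend to zero uniformly. Since $s_k$ decreases,
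$$U_{k+1}-U_k\ge-\frac2{\sqrt k}(y^k)^T\bar n^k+\frac1k\Big(\frac12\|\bar n^k\|^2-C_1U_k-o(1)\Big).$$
Choose $\kappa>0$ with $2\kappa\Sigma\succeq C_1I$. A second-order expansion and (6) give
$$\mathbb E_k\big[e^{\kappa(U_{k+1}-U_k)}-1\big]\ge\frac1k\Big(\frac\kappa2\operatorname{tr}\Sigma-\kappa C_1U_k+2\kappa^2(y^k)^T\Sigma y^k-o(1)\Big)\ge\frac ck$$
for large $k$. Hence $\chi_k1_{\mathcal E_k}(e^{\kappa U_{k+1}}-e^{\kappa U_k})$ has mean at least $c\,\mathbb P(A)/k$.

The partial sums of these variables telescope. They are bounded above by a deterministic constant, because $U_{k+1}\le C$ whenever $\chi_k1_{\mathcal E_k}=1$. This contradicts $\sum_k1/k=\infty$. ∎

### 4.4 Convergence to a local maximum under anisotropic noise

Let $\Sigma$ be anisotropic. After a rotation, it is diagonal with $\Sigma_{11}\ne\Sigma_{22}$. We will cut a narrow winding valley into the side of a hill.

Noise induces a drift along a valley whose width varies [8], [11]. As our valley turns, the ratio of transverse to longitudinal noise changes. Varying the width in step with this ratio produces a net drift. This is the principle of the two-temperature ratchet [4], [16].

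A ratchet alone is not enough. It would carry the iterate toward the summit too early, to places where the valley is too shallow to hold it. We therefore give the valley a narrow core that drives forward and outer walls that drive backward. An iterate that lags stays in the core, while one that runs ahead spreads onto the walls.

**A periodic valley.** In the plane of the first two coordinates, let
$$\mathbf t(u)=(\cos(\sin u),\sin(\sin u)),\qquad\mathbf n(u)=(-\sin(\sin u),\cos(\sin u)).$$
The curve $\mathbf c(u)=\int_0^u\mathbf t$ is a periodic graph over the first axis, and $\mathbf t^T\mathbf e_1\ge\cos1$. Write
$$\zeta=\mathbf c(u)+v\,\mathbf n(u)+z,\qquad r^2=v^2+\|z\|^2,$$
where $z$ lies in the span of the other $d-2$ coordinates.

For small $r_0$, these are orthogonal coordinates on the tube $\mathcal T=\{r<r_0\}$, with
$$\nabla u=\frac{\mathbf t}{1-v\cos u},\qquad\nabla v=\mathbf n.$$
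All derivatives of $u,v,z$ of positive order are bounded. On $\mathcal T$, the vector $\zeta_\perp=(\zeta_2,\dots,\zeta_d)$ is bounded, and $\zeta_1\asymp u$ for large $u$.

Define
$$a=\mathbf t^T\Sigma\mathbf t,\qquad R=\frac{\mathbf n^T\Sigma\mathbf n}{a},\qquad\varphi=\epsilon_0R',\qquad\mu=\frac{\epsilon_0}{4\pi}\int_0^{2\pi}(R')^2du,$$
where $\epsilon_0>0$ is a small constant. Anisotropy makes the periodic function $R$ nonconstant, so $\mu>0$. The forward and backward valleys are
$$V_\pm=\tfrac12e^{\pm\varphi(u)}v^2+\tfrac12\|z\|^2.$$

**Lemma 3.** There are smooth functions $\psi_\pm(u)$ with positive periodic derivatives such that $\Psi_\pm=\psi_\pm\mp\frac14\psi_\pm'\varphi'v^2$ satisfy, uniformly on $\mathcal T$,
$$\nabla\Psi_\pm^T\nabla V_\pm=O(r^3),\qquad\operatorname{tr}(\Sigma\nabla^2\Psi_\pm)=\pm\mu a\psi_\pm'+O(r).\tag{14}$$

*Proof:* Integration by parts gives $\int_0^{2\pi}(\frac12\varphi'R+\mu)\,du=0$. Therefore
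$$\psi_\pm'(u)=\frac1{a(u)}\exp\Big(\pm\int_0^u\big(\tfrac12\varphi'R+\mu\big)\Big)$$
is positive and periodic.

In $\nabla\Psi_\pm^T\nabla V_\pm$, the $u$-components contribute $\pm\frac12\psi_\pm'\varphi'e^{\pm\varphi}v^2+O(|v|^3)$. The $v$-components contribute the opposite quadratic term. This proves the first identity.

At $v=0$ we have $\nabla^2u=(\mathbf t\mathbf n^T+\mathbf n\mathbf t^T)\cos u$, so $\operatorname{tr}(\Sigma\nabla^2u)=a'$. Thus, at $v=0$,
$$\operatorname{tr}(\Sigma\nabla^2\Psi_\pm)=(a\psi_\pm')'\mp\tfrac12\varphi'Ra\psi_\pm'=\pm\mu a\psi_\pm'.$$
The third derivatives of $\Psi_\pm$ are bounded, which gives the second identity. ∎

Take a smooth function $S:\mathbb R\to[-1,1]$ equal to $1$ on $[-1,1]$ and to $-1$ outside $[-2,2]$. For $u\ge1$ put
$$V=\tfrac12\exp\big(\varphi(u)S(u^{1/4}v)\big)v^2+\tfrac12\|z\|^2.$$
Then $V=V_+$ for $|v|\le u^{-1/4}$, and $V=V_-$ for $|v|\ge2u^{-1/4}$. Since $tS'(t)$ is bounded, we can fix $\epsilon_0$ so small that
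$$V\ge r^2/4,\qquad v\,\partial_vV\ge v^2/2,\qquad|\partial_vV|\le C|v|,\qquad|\partial_uV|\le Cv^2.\tag{15}$$

**The objective.** Fix $q\ge3$ and $0<\gamma<\gamma_q$. Choose $p\ge1$ so large that $L=q(p+2)$ satisfies
$$\frac1\gamma-\frac1{L+1/4}>2-\frac{2p+2}{L+3/4}.\tag{16}$$
This is possible because the limiting inequality as $p\to\infty$ is $1/\gamma>2-2/q$.

On $\{\zeta_1>0\}$ define the diffeomorphism
$$\Gamma(\zeta)=\big(-\zeta_1^{-p}/p,\ \zeta_1^{-p-1}\zeta_\perp\big).$$
It shrinks the far end of the tube to the origin. With $\ell=\zeta_1^{-p-1}$, on the tube and for large $u$,
$$D\Gamma=\ell\,(I+O(1/u)),\qquad D^j\Gamma=O(\ell/u),\qquad D^j(\Gamma^{-1})=O(\ell^{-j}/u)\quad(j\ge2).\tag{17}$$

Let $B\ge0$ be smooth on $[0,\infty)$, with $B'=-1$ near $0$ and $B=0$ on $[r_0^2/8,\infty)$. Near the origin set
$$F(\theta)=\begin{cases}-\|p\theta\|^{L/p}\big(1+B(V(\zeta))\big),&\theta=\Gamma(\zeta),\ \zeta\in\mathcal T,\\[2pt]-\|p\theta\|^{L/p},&\text{otherwise.}\end{cases}\tag{18}$$
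Join this function by a smooth cutoff to $\sqrt{1+\|\theta\|^2}$ outside a small ball.

**Lemma 4.** If $r_0$ is small enough, then $F$ is coercive, of class $C^q$, and has bounded derivatives of orders $1,\dots,q$. The origin is an isolated strict local maximum. For small $r$ and large $u$,
$$\nabla F(\Gamma(\zeta))=\ell^{-1}\zeta_1^{-L}\big(\nabla V(\zeta)+O(1/u)\big).\tag{19}$$

*Proof:* By (15), $B(V)$ vanishes near the boundary of the tube, so $F$ is smooth away from the origin. On the tube we have $\|\theta\|\asymp u^{-p}$ and $D^jV=O(u^{j/4})$. Together with (17), this gives
$$D^jF=O\big(u^{-L+j(p+5/4)}\big).$$
Off the tube, $D^jF=O(\|\theta\|^{L/p-j})$. Both bounds tend to zero at the origin for $j\le q$, which proves the regularity claims. Since $F<0=F(0)$ nearby, the maximum is strict.

Let $E(\zeta)=\|p\Gamma(\zeta)\|^{L/p}$. Then $E=\zeta_1^{-L}(1+O(u^{-2}))$ and $\nabla\log E=-(L/\zeta_1)(\mathbf e_1+O(1/u))$. On the tube,
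$$\nabla(F\circ\Gamma)=-E\big[(1+B(V))\nabla\log E+B'(V)\nabla V\big],$$
which gives (19).

This gradient can vanish only if $\nabla V$ is a nonzero multiple of $\nabla\log E$. But (15) gives $|\mathbf t^T\nabla V|\le Cr_0\|\nabla V\|$, whereas $\mathbf t^T\mathbf e_1\ge\cos1$. For small $r_0$ and large $u$, the two vectors are therefore not parallel. Off the tube, the gradient is nonzero near the origin by (18). ∎

**Theorem 3.** Let the noise be anisotropic, let $q\ge3$, and let $0<\gamma<\gamma_q$. Let $f_1,\dots,f_m$ be any functions that satisfy Assumption 1 and whose average is the function $F$ of Lemma 4, for example $f_i=F$. Then, from every initial state,
$$\mathbb P\big(x_i^k\to0\text{ for all }i\big)>0.$$

*Proof:* We confine $\bar x^k$ to a stretch of the valley that moves toward the summit. Its ends are
$$\underline u_k=\lambda_k^{-1/(L+3/4)},\qquad\overline u_k=\lambda_k^{-1/(L+1/4)}.$$
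When $\bar x^k=\Gamma(\zeta^k)$ with $\zeta^k\in\mathcal T$, evaluate $u,v,z,r,\ell$ at $\zeta^k$ and put
$$\varepsilon=\lambda_k/\ell,\qquad\beta=\zeta_1^{-L}/\lambda_k,\qquad\omega^k=\sqrt\beta\,(v,z).$$
Here $\varepsilon$ is the size of a noise step in the coordinates $\zeta$, and $\beta$ measures the depth of the valley relative to the stepsize. For a constant $M>1$ chosen below, define
$$Y_k^+=\psi_+(\underline u_k)-\Psi_+(\zeta^k),\qquad Y_k^-=\Psi_-(\zeta^k)-\psi_-(\overline u_k),\qquad Y_k^0=\sqrt{1+\|\omega^k\|^2}-M.$$
These quantities measure lagging, leading and leaving the valley, respectively. Call the state at time $k$ *good* if they are defined, all three are at most $\log^2k$, and (7) holds.

**Step 1: dynamics in a good state.** All estimates below are uniform over good states as $k\to\infty$. Since $\psi_\pm'\asymp1$, a good state has $\underline u_k/2\le u\le2\overline u_k$. In particular, $u$ exceeds a positive power of $k$. The definitions give
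$$cu^{1/4}\le\beta\le Cu^{3/4},\qquad r\le C\beta^{-1/2}\log^2k,\qquad\lambda_k\le\varepsilon\le Cu^{-3}.\tag{20}$$
Moreover, $\varepsilon^2\ge c\lambda_k^2\underline u_k^{2p+2}$ and $1/k\asymp\lambda_k^{1/\gamma}$, so (16) gives
$$\overline u_k/k=o(\varepsilon^2).\tag{21}$$

On $\mathcal E_k$ we have $\|\bar x^{k+1}-\bar x^k\|=o(\ell)$, so the next iterate is still in the tube. Substituting (19) in (5) and expanding $\Gamma^{-1}$ by (17),
$$\zeta^{k+1}-\zeta^k=-\varepsilon J_k\bar n^k-\varepsilon^2\beta\nabla V(\zeta^k)+o(\varepsilon^2),\tag{22}$$
where $J_k=I+O(1/u)$ is $\mathcal F_k$-measurable. The remainder consists of three terms:

- $O(\varepsilon^2\beta/u)$ from the gradient, which includes the downhill force of the hill;
- $O(\varepsilon^2\ell\log^3k)$ from the consensus error;
- $O(\varepsilon^2u^{-1}\log^4k)$ from the second derivative of $\Gamma^{-1}$.

Taylor's formula, (6) and (20) now give
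$$\mathbb E_k[\Psi_\pm(\zeta^{k+1})-\Psi_\pm(\zeta^k)]=\varepsilon^2\Big(\tfrac12\operatorname{tr}(\Sigma\nabla^2\Psi_\pm)-\beta\nabla\Psi_\pm^T\nabla V+o(1)\Big).\tag{23}$$
By (21), the increments of $\psi_+(\underline u_k)$ and $\psi_-(\overline u_k)$ are $o(\varepsilon^2)$. By (20), $r\to0$ and $\beta r^3\to0$.

**Step 2: a lagging iterate is driven forward.** If $Y_k^+\ge0$, then $u\asymp\underline u_k$ and $\beta\asymp u^{3/4}$. Hence $r\le Cu^{-3/8}\log^2k<u^{-1/4}$, and $V=V_+$ near $\zeta^k$. By (14) and (23),
$$\mathbb E_k[Y_{k+1}^+-Y_k^+]\le-c\varepsilon^2.$$

**Step 3: a leading iterate is driven back.** If $Y_k^-\ge0$, then $u\asymp\overline u_k$ and $\beta\asymp u^{1/4}$. For $|v|>2u^{-1/4}$ we have $V=V_-$. For $|v|\le2u^{-1/4}$, the bound $\partial_v\Psi_-=O(|v|)$ and (15) give $|\nabla\Psi_-^T\nabla V|\le Cv^2\le Cu^{-1/2}$. In both cases $\beta\nabla\Psi_-^T\nabla V=o(1)$. By (14) and (23),
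$$\mathbb E_k[Y_{k+1}^--Y_k^-]\le-c\varepsilon^2.$$

**Step 4: the walls hold the iterate.** As a function of $\zeta$, the vector $\omega^k$ has first derivative $\sqrt\beta\,(D(v,z)+O(1/u))$ and second derivative $O(\sqrt\beta)$. Replacing $\lambda_k$ by $\lambda_{k+1}$ multiplies it by $1+O(1/k)$. With $h=\varepsilon\sqrt\beta$, (20)–(22) therefore give, on $\mathcal E_k$,
$$\omega^{k+1}-\omega^k=-h\Pi_k\bar n^k-h^2\sqrt\beta\,(\partial_vV,z)+o(h^2),$$
where $\Pi_k$ is bounded and $\mathcal F_k$-measurable.

By (15), the inner product of $\omega^k$ with $\sqrt\beta\,(\partial_vV,z)$ is at least $\|\omega^k\|^2/2$. The gradient and Hessian of $\sqrt{1+\|\omega\|^2}$ have norm at most one. Hence, for large $k$,
$$\mathbb E_k[Y_{k+1}^0-Y_k^0]\le h^2\Big(C_0-\frac{\|\omega^k\|^2}{3\sqrt{1+\|\omega^k\|^2}}\Big),$$
with $C_0$ independent of $M$. Fix $M$ so that the right side is at most $-h^2$ whenever $Y_k^0\ge0$.

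**Step 5: confinement for all time.** We use an exponential drift argument of the type in [6]. Let $Y$ be any of the three processes. Put $h=\varepsilon$ for $Y^\pm$ and $h=\varepsilon\sqrt\beta$ for $Y^0$. In a good state at a large time, the increment $\Delta=Y_{k+1}-Y_k$ satisfies
$$|\Delta|\le1\text{ on }\mathcal E_k,\qquad\mathbb E_k[\Delta^2]\le Ch^2,\qquad\mathbb E_k[\Delta]\le-ch^2\text{ if }Y_k\ge0.$$
Take $\kappa=\min(1,c/C)$. The inequality $e^{\kappa\Delta}\le1+\kappa\Delta+\kappa^2\Delta^2$ gives $\mathbb E_k[e^{\kappa Y_{k+1}}]\le e^{\kappa Y_k}$ if $Y_k\ge0$. If $Y_k<0$, the left side is at most $3$.

Condition on a good state at a large time $k_0$ in which all three processes are negative. Let $\chi_k$ indicate that the states at times $k_0,\dots,k$ are good and that $\mathcal E_{k_0},\dots,\mathcal E_{k-1}$ occur. By induction,
$$\mathbb E[\chi_k1_{\mathcal E_k}e^{\kappa Y_{k+1}}]\le3(k+1).$$
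By Markov's inequality and Lemma 1(ii), the probability that some later state is not good is at most
$$\sum_{k\ge k_0}\Big(\mathbb P(\mathcal E_k^c)+9(k+1)e^{-\kappa\log^2(k+1)}\Big).$$
This is less than $1/2$ if $k_0$ is large.

It remains to reach such a state. Let $\theta=\Gamma(\mathbf c(u))$ with $\underline u_{k_0}<u<\overline u_{k_0}$. Every state close enough to $\mathbf 1\otimes\theta$ qualifies. Since $N^{k_0-1}$ has full support and $W\mathbf 1=\mathbf 1$, the state $x^{k_0}$ lies in this neighborhood with positive probability.

Thus, with positive probability, all states from time $k_0$ on are good. Then $u\to\infty$ and $D_k\to0$, so every $x_i^k$ tends to the origin. ∎

### 4.5 The necessary and sufficient condition

**Theorem 4.** Let Assumptions 2 and 3 hold, and let $\lambda_k=\lambda_1k^{-\gamma}$ with $1/2<\gamma\le1$. Algorithm (3) avoids local maxima on the class of problems satisfying Assumption 1 if and only if
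$$\Sigma\text{ is a multiple of the identity}\qquad\text{or}\qquad\gamma\ge3/4.$$
On the subclass with $4$-smooth $F$, the same statement holds with $2/3$ in place of $3/4$.

*Proof:* Theorems 1 and 2 give sufficiency. Lemma 4 and Theorem 3, with $q=3$ or $q=4$, give necessity. ∎

**Remark 3.** When the condition holds, almost surely no strict local maximum is even an accumulation point. Indeed, $F(\bar x^k)$ converges by (5), Lemma 1(i) and the Robbins–Siegmund theorem [17], and the increments of $\bar x^k$ vanish. A strict maximum that is an accumulation point must therefore be the limit. There are only countably many strict maxima.

## 5 Privacy Analysis

The per-iteration privacy of the Gaussian mechanism is preserved when independent noise is added to it. Theorem 4 shows that avoidance of local maxima is not. A common source of extra noise is the sampling of data in private stochastic gradient descent [12].

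**Theorem 5.** Let $d\ge2$, $1/2<\gamma<3/4$, $\sigma>0$ and $0<\tau<1$. Let every agent hold the two samples $\pm\tau\mathbf e_1$ and add privacy noise $\mathcal N(0,\sigma^2I)$. There is a loss of the form $F(\theta)+s^T\theta$, where $s$ is the sample, that satisfies Assumption 1 for both samples and has the following properties on every network satisfying Assumption 2.

1. If the agents use full gradients, then almost surely they do not converge to a strict local maximum of $F$.
2. If each agent draws one sample independently and uniformly at every iteration, then with positive probability all agents converge to a strict local maximum of $F$.

*Proof:* In both cases $f_i=F$. With full gradients, $\Sigma=\sigma^2I/m$, and Theorem 1 applies to the countable set of strict maxima.

With sampling, the gradient noise is the privacy noise plus an independent vector $\pm\tau\mathbf e_1$. It satisfies Assumption 3, and
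$$\Sigma=(\sigma^2I+\tau^2\mathbf e_1\mathbf e_1^T)/m$$
is anisotropic. Take $F$ from Lemma 4 with $q=3$. The construction of $F$ is unchanged by scaling $\Sigma$, so it does not depend on $m$. Theorem 3 gives the second claim. Both losses are coercive because $\tau<1$. ∎

**Remark 4.** For samples of norm at most $\tau$, the gradient in Theorem 5 has Euclidean sensitivity at most $2\tau$. Given the past, each message is $(\epsilon,\delta)$-differentially private for $\epsilon,\delta\in(0,1)$ whenever $\sigma^2>8\tau^2\log(1.25/\delta)/\epsilon^2$ [3, Theorem A.1]. The failure therefore occurs at arbitrarily strong per-iteration privacy levels. No claim is made here about the cumulative privacy loss.

**Remark 5.** Theorem 4 gives two remedies for noise satisfying Assumption 3. One is to take $\gamma\ge3/4$. The other, if $\Sigma$ is known, is to let one agent add independent noise $\mathcal N(0,m^2(\|\Sigma\|I-\Sigma))$. This restores isotropy and, being post-processing, does not weaken the privacy of any message.

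## 6 Conclusions

We have characterized when persistent additive noise keeps decentralized gradient descent away from local maxima. In the usual class of objectives with Lipschitz gradient and Hessian, the answer depends only on the covariance of the averaged noise and on the stepsize exponent. Isotropic noise suffices for every Robbins–Monro exponent. Anisotropic noise suffices exactly when the exponent is at least $3/4$, and below that value it can carry the whole network uphill to an isolated maximum.

For $q\ge5$ we have proved failure when $\gamma<\gamma_q$, but we have not proved that this threshold is sharp. In particular, the case of analytic objectives with anisotropic noise and $1/2<\gamma<2/3$ is not settled here.

## Appendix A

The following is a consequence of Zaitsev's multidimensional version of the Komlós–Major–Tusnády theorem.

**Lemma 5** [22]. Let $X$ be a centered random vector in $\mathbb R^d$ with covariance $\sigma^2I$ and a finite exponential moment. There are $c,C>0$, depending only on its law, with the following property. For every $n$, independent copies $X_1,\dots,X_n$ of $X$ can be coupled with independent $\mathcal N(0,\sigma^2I)$ vectors $\xi_1,\dots,\xi_n$ so that
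$$\mathbb E\exp\Big(c\max_{k\le n}\Big\|\sum_{j\le k}(X_j-\xi_j)\Big\|\Big)\le(2n)^C.$$
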